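# Tight Bounds for Adaptively-chosen Estimators on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Steinke showed that about $t\sqrt k$ samples suffice to answer $k$ arbitrary adaptively-chosen estimators as accurately as if each were run on $t$ fresh samples. For bounded averages at accuracy $1/\sqrt t$, the cost has since been lowered to about $t+\sqrt{kt}$. We determine how far the bound for arbitrary estimators can be improved when the data is a mixture of Gaussians with unknown parameters. If every component has weight at least $w$ and the dimension is unrestricted, the sample complexity is
$$\tilde\Theta\Big(t+\sqrt{kt\cdot\min\{t,1/w\}}\Big).$$
So $t\sqrt k$ is optimal already for two Gaussians in dimension $O(\sqrt k)$, even if each query only tests the squared loss of a linear predictor. For a single Gaussian, arbitrary estimators are no more expensive than bounded averages.

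The upper bound comes from a general theorem, which replaces a factor $\sqrt t$ in the bound of Feldman and Steinke by $\sqrt h$. Here $h$ is the number of samples needed to write down a list of points that meets any given event of probability about $1/t$.

## 1 Introduction

An analyst who reuses a dataset chooses each analysis in light of the earlier ones, and may therefore overfit. The framework of Dwork et al. [DFH+15] measures this risk by the number of samples that an algorithm needs to keep $k$ adaptively-chosen answers valid for the population.

Feldman and Steinke [FS17] extended the framework to arbitrary estimators. A query is any function $\phi$ of $t$ data points. An answer is valid if it falls in the interquartile interval of $\phi$ on fresh data. Their stable median algorithm uses $\tilde O(t\sqrt k)$ samples, so the cost of one estimate and the cost of adaptivity multiply. We ask whether they must multiply even when the data comes from a simple parametric model.

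### Previous Work

Blanc [Bla23] recovered the rate $t\sqrt k$ by subsampling. For *statistical queries*, which ask for the mean of a bounded function to accuracy $\alpha$, Bassily et al. [BNS+16] used $\tilde O(\sqrt k/\alpha^2)$ samples. Gribelyuk et al. [GLL+26] recently reduced this to $\tilde O(1/\alpha^2+\sqrt k/\alpha)$, which is $\tilde O(t+\sqrt{kt})$ at $\alpha=1/\sqrt t$. An arbitrary estimator can be handled by statistical queries on blocks of $t$ points, but their bound then gives $t\sqrt k$ again.

Hardt and Ullman [HU14], Steinke and Ullman [SU15], and Lyu and Talwar [LT25] proved lower bounds for statistical queries, including $\Omega(\sqrt k)$. Such bounds are commonly amplified by hiding the hard instance in a small subpopulation, a device that we also use. Their hard distributions are discrete and built for the purpose.

Gaussian models have been studied by Wang, Lei and Fienberg [WLF16], whose queries have jointly Gaussian values, and by Feldman et al. [FKMT26], who combine Gaussian sample amplification with multiplicative weights. We know of no earlier dimension-free bound below $t\sqrt k$ for arbitrary estimators on a Gaussian with unknown covariance.

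Our lower bound is closest to the adaptive attacks on linear sketches of the Euclidean norm. Following Hardt and Woodruff [HW13] and Ahmadian, Cohen and Stemmer [ACS25], Cohen and Stemmer [CS26] break any sketch with $r$ rows and relative accuracy $\alpha$ using $\tilde O(r+\alpha^2r^2)$ queries. A sketch shows the algorithm only a projection of each query. In our setting the algorithm sees the whole query.

### Our Results

Let $\mathcal G_w^d$ be the class of mixtures of Gaussians on $\mathbb R^d$ in which every weight is at least $w$. The means, covariances and weights are unknown. Covariances may be singular and components may overlap. In particular, $\mathcal G_1^d$ is the class of all Gaussians. Put
$$\kappa=\min\{t,1/w\}.$$
We state our results for estimators with range $\{0,1\}$. The upper bounds extend to any finite range $T$ on replacing $k$ by $k\lceil\log_2|T|\rceil$ (Section 2.1).

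**Theorem 1.1.** *For all $t,k,d\in\mathbb N$ and $w\in(0,1]$, any algorithm that answers $k$ adaptively-chosen estimators on $t$ points for $\mathcal G_w^d$, with failure probability at most $1/10$, needs*
$$n=\Omega\big(t+\min\{\sqrt{kt\kappa},\ d\kappa\}\big)$$
*samples.*

Taking $w=1/t$ gives $\Omega(t\min\{\sqrt k,d\})$, with no computational assumption. Hence the stable median is optimal up to logarithms once $d\ge\sqrt k$. The hard instance is noiseless linear regression in which a fraction of about $1/\kappa$ of the feature vectors are standard Gaussian and the rest are zero. Each query asks whether the empirical squared loss of a given predictor exceeds a given threshold.

The first two terms of the lower bound are attained in every dimension. Throughout, $\beta\in(0,1)$ is the failure probability and $\Lambda=\lceil\log_2(4kt/\beta)\rceil$.

**Theorem 1.2.** *For all $t,k,d,w,\beta$, there is an algorithm that answers $k$ arbitrary adaptively-chosen estimators on $t$ points for $\mathcal G_w^d$ using*
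$$n=O\big((t+\sqrt{kt\kappa})\,\Lambda^{12}\big)$$
*samples.*

For example, $\tilde O(t)$ samples from an unknown Gaussian support $t$ adaptive analyses of $t$ points each. The stable median would use about $t^{3/2}$. The dimension may be much larger than $n$, so the algorithm cannot learn the distribution.

The only property of the class that we use is the following. A *$(\tau,h,G)$-hitting rule* for a class $\mathcal C$ of distributions on $\mathcal X$ is a map $\Gamma:\mathcal X^h\to\mathcal X^G$ such that, for all $\mathcal P\in\mathcal C$ and $R\subseteq\mathcal X$,
$$\mathcal P(R)\ge\tau\quad\Longrightarrow\quad\Pr_{S\sim\mathcal P^h}[\text{some entry of }\Gamma(S)\text{ lies in }R]\ge\tfrac12 .$$
The entries need not be distributed like data, and almost all of them may be useless.

**Theorem 1.3.** *There is a constant $C$ with the following property. If $\mathcal C$ has a $(\tau,h,G)$-hitting rule with $\tau\le1/(Ct\Lambda^3)$ and $h\ge1$, then $k$ arbitrary adaptively-chosen estimators on $t$ points can be answered for $\mathcal C$ using*
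$$n=\tilde O\Big(\sqrt{kh(t+h)}+(t+h)\sqrt{\log 2G}\Big)$$
*samples. The hidden factor is polynomial in $\Lambda$ and $\log\log 4G$.*

For the class of all distributions, listing the sample itself is a hitting rule with $h=\tilde O(t)$. This recovers $t\sqrt k$. For Gaussians we show that $h=O(\log^2(1/\tau))$ suffices. The condition also survives changes that leave the parametric family.

**Corollary 1.4.** *The bound $\tilde O(t+\sqrt{kt})$ holds for*

1. *labelled examples with Gaussian features and an arbitrary conditional distribution of binary labels;*
2. *distributions within total variation distance $1/(C't\Lambda^3)$ of a Gaussian, for a suitable constant $C'$.*

*If the distance in (2) is raised to $10/t$, then $\Omega(t\sqrt k)$ samples are necessary in high dimension.*

These results concern sample size only. Our algorithm takes exponential time, whereas the stable median is efficient. As in [HU14, SU15], the analyst in our lower bound knows the distribution.

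### Techniques

In the lower bound, the analyst submits predictors $\theta-\epsilon x$, where $\theta$ is the true parameter. The loss measures $\|x\|$, but the sample reveals only the projection of $x$ onto about $n/\kappa$ feature vectors. As in [ACS25], $x$ is a signal of random strength plus Gaussian noise. Valid answers determine $\|x\|$ to relative accuracy $\alpha\approx\sqrt{\kappa/t}$. They therefore supply stochastic gradients that drive the signal out of the span of the features within $(\alpha n/\kappa)^2$ steps.

For sketches, this rate is due to [CS26]. We give a short self-contained analysis and carry it over to sampling. By shrinking $\epsilon$ from round to round, we ensure that seeing the predictors themselves does not help the algorithm.

For the upper bound, divide the data into $m$ blocks of about $t$ points. Answering $k$ queries privately costs each block a privacy loss of about $k/m^2$. The stable median keeps this loss constant. We show that a block can tolerate a loss of about $t/h$, which permits $m\approx\sqrt{kh/t}$.

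The main step is a resampling lemma. Except with probability $e^{-\Omega(\lambda)}$, a block and $O(\lambda)$ lists from the hitting rule generate a distribution that gives mass $e^{-\tilde O(\lambda)}$ to any fixed set of tuples of probability $1/2$. We prove this by steering a Doob martingale, an idea used for computational concentration of measure in [EMM20].

Multiplicative weights [HR10] can then find the accurate tuples inside each block. Since the true answers are unavailable as feedback, we use the hierarchy of mutually correcting learners of Gribelyuk et al. [GLL+26]. Their blocks have small privacy loss and are reweighted point by point. Ours may have loss polynomial in $t$, and are reweighted over tuples that include synthetic points.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $\mathbf 1(E)$ for the indicator of $E$, and $\mu[f]$ for the expectation of $f$ under $\mu$. All sets, queries and algorithms are measurable.

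### 2.1 Adaptivity

An algorithm $M$ receives $S\sim\mathcal P^n$. In round $j\in[k]$, an analyst chooses $\phi_j:\mathcal X^t\to T$ based on the earlier answers, and $M$ returns $a_j\in T$. Following [FS17], the answer is *valid* if
$$\Pr_{Z\sim\mathcal P^t}[\phi_j(Z)\le a_j]>\tfrac14\qquad\text{and}\qquad\Pr_{Z\sim\mathcal P^t}[\phi_j(Z)<a_j]<\tfrac34 .$$
We say that $M$ answers $k$ estimators for $\mathcal C$ if, for every $\mathcal P\in\mathcal C$ and every analyst, all answers are valid with probability at least $1-\beta$.

For $T=\{0,1\}$, the answer $1$ is valid exactly when $\mathcal P^t[\phi]>1/4$, and $0$ is valid exactly when $\mathcal P^t[\phi]<3/4$.

A general finite range reduces to this case. Binary search with the queries $\mathbf 1(\phi\le v)$ finds a value $v$ that receives answer $1$ (or equals $\max T$) and whose predecessor receives answer $0$ (or does not exist). If those answers are valid, then $v$ is valid for $\phi$.

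### 2.2 Differential Privacy

Two datasets are *neighbours* if they differ in one block. An algorithm is $(\varepsilon,\delta)$-differentially private if $\Pr_s[E]\le e^\varepsilon\Pr_{s'}[E]+\delta$ for all neighbours $s,s'$ and all output events $E$.

Consider functions $g$ that change by at most $1/m$ between neighbours. The following two algorithms are $(\varepsilon,0)$-differentially private [DR14, Theorems 3.6 and 3.23].

- The *Laplace mechanism* releases $g+\mathrm{Lap}(1/(m\varepsilon))$.
- *AboveThreshold* adds $\mathrm{Lap}(2/(m\varepsilon))$ to a given threshold. It then receives adaptively-chosen functions $g$. It raises an alarm and halts the first time that $g+\mathrm{Lap}(4/(m\varepsilon))$ reaches the noisy threshold.

**Theorem 2.1** (Composition [DRV10, BS16]). *An adaptive sequence of at most $r$ algorithms, each $(\varepsilon,0)$-differentially private, is $(\rho/2+\sqrt{2\rho x},\,e^{-x})$-differentially private for all $x>0$ and $\rho\ge r\varepsilon^2$.*

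Since $\rho/2+\sqrt{2\rho x}\le\rho+x$, optimizing over $x$ gives the form that we use:
$$\Pr_s[E]\le2\sqrt{e^{\rho}\Pr_{s'}[E]}.\tag{1}$$

## 3 Lower Bound from Linear Regression

Fix an algorithm $M$ that uses $n$ samples and satisfies the hypothesis of Theorem 1.1.

### 3.1 The Distribution and the Analyst

Let $p=\max\{w,10/t\}$ if this is at most $1/2$, and let $p=1$ otherwise. Then $1/p\ge\kappa/20$. Put
$$t_0=pt\ge1,\qquad N=\lceil10^4p(n+t)\rceil,$$
and suppose for now that $d\ge N+1$. Any unused coordinates are set to zero.

For $\theta\in\mathbb R^N$, let $\mathcal P_\theta$ be the law of $(\xi,y)$, where $y=\langle\theta,\xi\rangle$. The feature vector $\xi$ is drawn from $\mathcal N(0,I_N)$ with probability $p$ and is zero otherwise. Then $\mathcal P_\theta\in\mathcal G_w^d$. We draw $\theta\sim\mathcal N(0,I_N)$ and give it to the analyst.

On $t$ fresh points, the total squared loss of the predictor $\theta-x$ is distributed as $\|x\|^2\chi$. Here $\chi=\sum_{i\le t}B_i\zeta_i^2$, with independent $B_i\sim\mathrm{Bernoulli}(p)$ and $\zeta_i\sim\mathcal N(0,1)$. For an absolute constant $C_1$,
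$$\Pr\big[\,|\ln(\chi/t_0)|\le C_1/\sqrt{t_0}\,\big]\ge0.9.\tag{2}$$
If $t_0\ge120$, this follows from Chebyshev's inequality, since $\chi$ has mean $t_0$ and variance at most $3t_0$. If $t_0<120$, note that some $B_i$ equals $1$ except with probability $e^{-10}$. Since $\Pr[\zeta_i^2<10^{-3}]<0.03$, Markov's inequality gives $10^{-3}\le\chi\le40t_0$ with probability at least $0.9$.

Define $\alpha$ by $\ln(1+\alpha)=2(C_1+2)/\sqrt{t_0}$, so that $\alpha=O(1/\sqrt{t_0})$. Put $\eta=1/(24\alpha N)$. The analyst is given in Figure 1. The scales $\epsilon_j>0$ are chosen in Lemma 3.2.

> Set $u_1=\sqrt N e_1$. For $j=1,\dots,k$:
>
> 1. Choose uniformly whether the round is *low* ($s_j=1$), *high* ($s_j=1+\alpha$), or a *probe* ($s_j$ uniform in $[1,1+\alpha]$).
> 2. Draw $g_j\sim\mathcal N(0,I_N)$. Put $x_j=s_ju_j+g_j$ and $\theta_j=\theta-\epsilon_jx_j$.
> 3. With $\nu_j(s)=s^2\|u_j\|^2+N$, ask
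> $$\phi_j=\mathbf 1\Big(\sum_{i\le t}(y_i-\langle\theta_j,\xi_i\rangle)^2>\epsilon_j^2\,t_0\sqrt{\nu_j(1)\,\nu_j(1+\alpha)}\Big).$$
> 4. Receive $a_j$. Put $b_j=a_j$ in a probe round and $b_j=0$ otherwise.
> 5. Form $\bar g_j$ from $g_j$ by zeroing the first coordinate and rounding the others to adjacent integers, randomly and without bias.
> 6. Set $u_{j+1}=u_j-\eta b_j\bar g_j$.

*Figure 1: The analyst.*

Every $u_j$ has first coordinate $\sqrt N$ and takes only countably many values.

Let $W$ be the span of the feature vectors in the sample, and let $\Pi$ be the orthogonal projection onto $W^\perp$. By rotation invariance,
$$\mathbb E\big[1-\|\Pi e_1\|^2\big]=\mathbb E[\dim W]/N\le10^{-4}.$$
So the event $\mathcal E=\{\|\Pi e_1\|^2\ge1/2\}$ has probability at least $0.999$. On $\mathcal E$, put $u^*=\sqrt N\,\Pi e_1/\|\Pi e_1\|^2$. This vector is orthogonal to $W$, has first coordinate $\sqrt N$, and satisfies
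$$\|u^*\|^2\le2N,\qquad\|u^*-u_1\|^2\le N.$$

### 3.2 Analysis of the Attack

We show that the update is correlated with $u_j$ but not with $u^*$. It therefore moves $u_j$ towards $u^*$ at a steady rate, which cannot go on for long.

**Lemma 3.1.** *For any choice of scales and every $j$, we have $\mathbb E[\mathbf 1(\mathcal E)\,b_j\langle g_j,u_j\rangle]\ge1/(6\alpha)$.*

*Proof.* Given $u_j$ and $s_j=s$, the variable $\|x_j\|^2$ has mean $\nu_j(s)\ge2N$ and variance at most $4\nu_j(s)$. By Chebyshev's inequality, its relative deviation is at most $1/(2\sqrt{t_0})$ except with probability $8t_0/N\le10^{-3}$. In that case $|\ln(\|x_j\|^2/\nu_j(s))|\le1/\sqrt{t_0}$.

Since $\|u_j\|^2\ge N$, we have $\nu_j(1+\alpha)/\nu_j(1)\ge1+\alpha$. For such $x_j$, (2) and the choice of $\alpha$ give $\mathcal P_\theta^t[\phi_j]\le0.1$ in a low round and $\mathcal P_\theta^t[\phi_j]\ge0.9$ in a high round. The only valid answers are then $0$ and $1$, respectively.

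The conditional probabilities of an invalid answer in a low round and in a high round sum to at most $3/10$. Hence
$$\mathbb E[\mathbf 1(\mathcal E)a_j\mid\text{high}]-\mathbb E[\mathbf 1(\mathcal E)a_j\mid\text{low}]\ge1-0.003-0.3\ge\tfrac12.\tag{3}$$

Now condition on $\theta$, the sample, the coins of $M$ and all earlier rounds. Then $a_j=f(x_j)$ for some $f:\mathbb R^N\to\{0,1\}$. Put $F(s)=\mathbb E f(su_j+g_j)$. Differentiating the Gaussian density gives $F'(s)=\mathbb E[f(su_j+g_j)\langle g_j,u_j\rangle]$. So the conditional expectation of $b_j\langle g_j,u_j\rangle$ is $(F(1+\alpha)-F(1))/(3\alpha)$. Multiply by $\mathbf 1(\mathcal E)$, take expectations and apply (3). ∎

**Lemma 3.2.** *The scales can be chosen, independently of the strategy of $M$, so that $|\mathbb E[\mathbf 1(\mathcal E)\,b_j\langle g_j,u^*\rangle]|\le1/(12\alpha)$ for every $j$.*

*Proof.* Fix $\epsilon_1,\dots,\epsilon_{j-1}$. We show that the expectation tends to zero as $\epsilon_j\to0$, uniformly in $M$.

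For $a\in\{0,1\}^{j-1}$, run the analyst with the prescribed answers $a$. Let $I_a$ indicate that round $j$ is a probe and that $M$, given the queries of this run, answers $(a,1)$. Then $b_j=\sum_aI_a$, so it suffices to treat a single $a$.

Condition on features for which $\mathcal E$ holds. They are independent of the prescribed run. Put $e=u^*/\|u^*\|$, and decompose orthogonally
$$\theta=\theta^\perp+\vartheta e,\qquad g_j=g^\perp+\zeta e.$$
Let $\mathcal H$ consist of the features, $\theta^\perp$, the predictors $\theta_1,\dots,\theta_{j-1}$, and $u_1,\dots,u_j$.

Since $e\perp W$, the information $\mathcal H$ determines the labels. It also determines the first $j-1$ queries. Query $j$ is determined by $\mathcal H$, $s_j$, $g^\perp$ and the number $\vartheta-\epsilon_j\zeta$.

The vector $(\theta,\theta_1,\dots,\theta_{j-1})$ has a Lebesgue density, because each $\theta_i$ contains fresh nondegenerate Gaussian noise. The $u_i$ are countably valued. Thus, given $\mathcal H$, the variable $\vartheta$ has a density $f_{\mathcal H}$, which depends on neither $M$ nor $\epsilon_j$.

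Condition on $\mathcal H$, $g^\perp$, $s_j$, the type of round $j$ and the coins of $M$. Now $I_a=I(\vartheta-\epsilon_j\zeta)$ for some $I:\mathbb R\to\{0,1\}$, and $\zeta$ is standard normal and independent of $\vartheta$. Since $\mathbb E\zeta=0$,
$$|\mathbb E[I_a\zeta]|=\Big|\mathbb E_\zeta\Big[\zeta\int I(v)\big(f_{\mathcal H}(v+\epsilon_j\zeta)-f_{\mathcal H}(v)\big)\,dv\Big]\Big|\le\mathbb E_\zeta\Big[|\zeta|\,\big\|f_{\mathcal H}(\cdot+\epsilon_j\zeta)-f_{\mathcal H}\big\|_1\Big].$$
Translation is continuous in $L^1$, and the norm above is at most $2$. By dominated convergence, the right side tends to zero after averaging over $\mathcal H$. Finally, $\langle g_j,u^*\rangle=\|u^*\|\zeta$ and $\|u^*\|\le\sqrt{2N}$. ∎

*Proof of Theorem 1.1.* Put $D_j=\mathbb E[\mathbf 1(\mathcal E)\|u_j-u^*\|^2]$. The first coordinate of $u_j-u^*$ is zero, the rounding is unbiased, and $\mathbb E\|\bar g_j\|^2\le2N$. The two lemmas give
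$$D_{j+1}\le D_j-\frac{2\eta}{12\alpha}+2\eta^2N=D_j-\frac1{288\alpha^2N}.$$
Since $D_1\le N$ and $D_{k+1}\ge0$, we get $k\le288\alpha^2N^2$. Thus $N=\Omega(\sqrt{kpt})$, which means
$$n+t=\Omega(\sqrt{kt/p})=\Omega(\sqrt{kt\kappa}).$$
This assumed $d\ge N+1$. If instead $d\le N$, the definition of $N$ gives $n+t=\Omega(d/p)=\Omega(d\kappa)$.

It remains to show that $n=\Omega(t)$. Ask whether the mean of $t$ points exceeds $1/\sqrt t$. The only valid answer is $0$ for $\mathcal N(0,1)$ and $1$ for $\mathcal N(2/\sqrt t,1)$. By Pinsker's inequality, samples of size $n$ from these distributions are at total variation distance at most $\sqrt{n/t}$. This distance must be at least $0.8$. ∎

**Remark 3.3.** The shrinking scales serve only to keep the dimension small. In dimension $N+k$, give each example $k$ labels with independent parameters, and use the $j$th label in round $j$. Then $\vartheta$ is standard normal given the sample and the past. The last display in Lemma 3.2 applies directly to $b_j$ and is at most $\epsilon_j$. Hence the single scale $\epsilon_j=1/(12\alpha\sqrt{2N})$ works in all rounds.

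## 4 Hitting Rare Events

Affine combinations of a few Gaussian points give exponentially many new points with the correct distribution. These are only weakly correlated, so they reach events that the sample itself misses. The next lemma is a simple relative of the sampling theorem for random subspaces of Klartag and Regev [KR11], which also rests on hypercontractivity.

We use the following form of Gaussian hypercontractivity [Nel73]. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $R$ has standard Gaussian measure $\delta$, then
$$\Pr[Z\in R,\ Z'\in R]\le\delta^{2/(1+|\rho|)}.\tag{4}$$

**Lemma 4.1.** *Let $\tau\in(0,1)$, $\ell=\ln(e/\tau)$, $c=\lceil320\ell^2\rceil$ and $b=2c$. Let $X_1,\dots,X_b$ be independent draws from a Gaussian $\mathcal P$. For $\sigma\in\{\pm1\}^c$, put*
$$Z_\sigma=\frac1b\sum_{i\le b}X_i+\frac{\sqrt{b-1}}b\sum_{i\le c}\sigma_i(X_{2i-1}-X_{2i}).$$
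*If $\mathcal P(R)\ge\tau$, then with probability at least $3/4$ some $Z_\sigma$ lies in $R$.*

*Proof.* The coefficients of the $X_i$ sum to $1$, so the construction commutes with affine maps. By taking a preimage of $R$, we may assume that $\mathcal P$ is standard.

The squared coefficients also sum to $1$, so each $Z_\sigma$ is standard. The correlation of $Z_\sigma$ and $Z_{\sigma'}$ is $\rho=1/b+(1-1/b)U$, where $U=\langle\sigma,\sigma'\rangle/c$.

Let $\delta=\mathcal P(R)$, and let $Y$ be the fraction of $\sigma$ with $Z_\sigma\in R$. Then $\mathbb EY=\delta$. For independent uniform $\sigma,\sigma'$, we have $\mathbb Ee^{aU}\le e^{a^2/(2c)}$ for all real $a$. By (4) and Jensen's inequality,
$$\frac{\mathbb EY^2}{\delta^2}\le\mathbb Ee^{2\ell|\rho|}\le e^{\ell/c}\big(\mathbb Ee^{32\ell|U|}\big)^{1/16}\le e^{\ell/c}\big(2e^{512\ell^2/c}\big)^{1/16}<\frac43.$$
Finally, $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

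**Corollary 4.2.** *With $b$ as above, $\mathcal G_w^d$ has a $(\tau,h,G)$-hitting rule with $h=\lceil2b/w\rceil$ and $G\le(2h)^b$.*

*Proof.* List all the points $Z_\sigma$ for every $b$-element subset of the $h$ samples. If the mixture gives $R$ mass at least $\tau$, then so does one of its components. By the Chernoff bound, at least $b$ samples come from that component, except with probability $e^{-b/4}$. Apply Lemma 4.1 to the first $b$ of them. ∎

This rule never needs to identify the component from which a point came.

## 5 Generalization from Hitting Rules

We first turn a hitting rule into a resampling procedure that fails with exponentially small probability. We then use this small probability to absorb a large privacy loss.

### 5.1 Resampling a Block

Fix integers $q$ and $J\le7q$, and a $(\tau,h,G)$-hitting rule $\Gamma$ with $\tau\le1/(400q)$. A *block* $S$ consists of $4q$ *raw* points and $J$ *groups* of $h$ points. Applying $\Gamma$ to every group gives a *pool* of $JG$ entries.

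Define a distribution $K_S$ on $\mathcal X^q$ as follows.

1. Choose $i$ uniformly from $\{0,\dots,q\}$, and choose a uniformly random set of $i$ positions.
2. Fill those positions with independent uniform entries of the pool.
3. Mark each raw point by an independent fair coin. Fill the remaining positions with the marked points, in order. If these run out, pad with the first raw point.

**Lemma 5.1.** *Put $D=8\ln(21q^2G)$, and let $S$ be a block of independent samples from $\mathcal P\in\mathcal C$. For every $B\subseteq\mathcal X^q$ with $\mathcal P^q(B)\ge1/2$ and every $1\le\lambda\le J/7$,*
$$\Pr_S\big[K_S(B)<e^{-\lambda D}\big]\le6e^{-\lambda/5}.$$

The proof is in Appendix A. The pool is essential here. Suppose that $B$ consists of the tuples that meet an event of probability $1/q$. The raw points all miss that event with constant probability, however large $\lambda$ is.

### 5.2 Answering the Queries

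We use the parameters
$$\gamma=\frac1{64\Lambda},\qquad q=\frac{13\Lambda t}{\gamma^2},\qquad L=2+\Big\lfloor\log_2\max\Big\{1,\frac th\Big\}\Big\rfloor,$$
$$\rho_i=2^{L-i},\qquad\lambda_i=100\Lambda\rho_i,\qquad J=7\lambda_1,$$
$$r=\Big\lceil\frac k{2^L}+\frac{100\Lambda^2D}{\gamma^2}\Big\rceil,\qquad\varepsilon=\frac1{\sqrt{2r}},\qquad m=\Big\lceil\frac8{\gamma\varepsilon}\ln\frac{8Lr2^L}\beta\Big\rceil.$$
Then $2\le L\le\Lambda$ and $\lambda_1\le q$. The constant $C$ in Theorem 1.3 is chosen so that $\tau\le1/(400q)$.

The data is divided into $L$ *levels* of $m$ blocks each. A block $S$ at a level $i<L$ has base distribution $K_S$. A block at level $L$ is a single tuple in $\mathcal X^q$, and its base distribution is the point mass there.

Each level maintains a function $f_i:\mathcal X^q\to\mathbb R$, initially zero. The *current distribution* of a block at level $i$ is its base distribution reweighted by $e^{f_i}$ and normalized.

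For a query $\phi$, let $\bar\phi(z)$ be the average of $\phi$ over the $q/t$ consecutive $t$-tuples of $z$. The *prediction* $v_i$ is the average of $\mu[\bar\phi]$ over the current distributions $\mu$ at level $i$. With $f_i$ fixed, replacing one block changes $v_i$ by at most $1/m$.

For $i<L$, *monitor $i$* is an instance of AboveThreshold with parameter $\varepsilon$ and threshold $7\gamma$. The algorithm is given in Figure 2. The scan over levels and the paired update follow [GLL+26].

> On receiving a query $\phi$:
>
> 1. Compute $v_1,\dots,v_L$.
> 2. For each $i<L$ and $\sigma\in\{\pm1\}$, give $\sigma(v_{i+1}-v_i)$ to monitor $i$. If it raises an alarm:
>    - If monitor $i$ has now raised $r\rho_i$ alarms in total, abort.
>    - Set $f_i\leftarrow f_i+\sigma\gamma\bar\phi$ and $f_{i+1}\leftarrow f_{i+1}-\sigma\gamma\bar\phi/2$.
>    - Restart monitor $i$ with fresh noise and return to Step 1.
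> 3. Answer $\mathbf 1\big(v_1+\mathrm{Lap}(1/(m\varepsilon))\ge1/2\big)$.

*Figure 2: Answering adaptively-chosen estimators.*

Let $B$ be the set of tuples $z$ with $|\bar\phi(z)-\mathcal P^t[\phi]|\le\gamma$ for every query $\phi$ asked during the interaction. For every fixed transcript, Hoeffding's inequality gives
$$\mathcal P^q(B)\ge1-2ke^{-26\Lambda}\ge1-e^{-25\Lambda}.\tag{5}$$
Call a block at a level $i<L$ *good* if $K_S(B)\ge e^{-\lambda_iD}$. Call a block at level $L$ good if it belongs to $B$.

**Lemma 5.2.** *Each block is good with probability at least $1-e^{-5\Lambda}$.*

*Proof.* Fix a block at level $i$, and condition on all the other blocks. The functions $f_1,\dots,f_L$ are determined by the queries and the alarms. So the block affects the interaction only through two sequences of $(\varepsilon,0)$-differentially private algorithms:

- the instances of monitor $i-1$, or the $k\le r\rho_0$ noisy answers if $i=1$;
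- the instances of monitor $i$, if $i<L$.

By the abort rule, each sequence has at most $2r\rho_i=\rho_i/\varepsilon^2$ members.

Replace the value $s$ of the block by a fixed value $s'$, first in one sequence and then in the other. In each replacement, the sequence that is not being changed counts as part of the analyst. Two applications of (1) show that every event $E$ about the transcript satisfies
$$\Pr_s[E]\le3e^{\rho_i}\,\Pr_{s'}[E]^{1/4}.$$
Let $E$ be the event that $s$ is not good for the resulting set $B$. Average over $s$, using Jensen's inequality. In the run on $s'$, the set $B$ is independent of $s$.

For $i<L$, we have $\rho_i\ge2$, and Lemma 5.1 bounds the probability of not being good by
$$3e^{\rho_i}\big(6e^{-\lambda_i/5}\big)^{1/4}\le5e^{-(5\Lambda-1)\rho_i}\le e^{-5\Lambda}.$$
For $i=L$, (5) gives the bound $3e\cdot e^{-25\Lambda/4}\le e^{-5\Lambda}$. ∎

*Proof of Theorem 1.3.* By Lemma 5.2 and Markov's inequality, every level has at least $(1-\gamma)m$ good blocks, except with probability $Le^{-5\Lambda}/\gamma\le\beta/2$.

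There are at most $r2^L$ alarms and at most $2r2^L$ executions of Step 2. Hence the algorithm draws at most $4Lr2^L$ Laplace variables. By the choice of $m$, all of them have magnitude at most $\gamma/2$, except with probability $\beta/2$. Assume from now on that neither exception occurs.

We first show that the algorithm does not abort. Using the final set $B$ throughout the run, define
$$\Phi=\sum_{i=1}^L\frac{2^i}m\sum_{\substack{\text{good blocks}\\\text{at level }i}}\ln\frac1{\mu(B)},$$
where $\mu$ is the current distribution of the block. This potential is nonnegative. Initially it is at most $\sum_{i<L}2^i\lambda_iD\le100\Lambda^2D\,2^L$.

Let $F=\mathcal P^t[\phi]$ for the current query. On $B$ we have $|\bar\phi-F|\le\gamma$. By Hoeffding's lemma, reweighting $\mu$ by $e^{a\bar\phi}$ therefore increases $\ln(1/\mu(B))$ by at most
$$a(\mu[\bar\phi]-F)+|a|\gamma+a^2/8.$$
Sum over the good blocks of level $i$ and divide by $m$. Since at most $\gamma m$ blocks are omitted, the result is at most
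$$a(v_i-F)+2|a|\gamma+a^2/8.$$

An alarm at monitor $i$ implies $\sigma(v_{i+1}-v_i)\ge6\gamma$. Apply the last bound with $a=\sigma\gamma$ at level $i$ and $a=-\sigma\gamma/2$ at level $i+1$. The terms containing $F$ cancel, and $\Phi$ changes by at most
$$2^i\Big(-\gamma\sigma(v_{i+1}-v_i)+4\gamma^2+\tfrac3{16}\gamma^2\Big)\le-2^i\gamma^2.$$
This calculation also applies to the update that an aborting alarm would have made. So monitor $i$ raises at most $100\Lambda^2D\rho_i/\gamma^2<r\rho_i$ alarms, and there is no abort.

At Step 3, we have $|v_{i+1}-v_i|\le8\gamma$ for all $i<L$. Also $|v_L-F|\le2\gamma$, since the good blocks at level $L$ lie in $B$. The noisy value of $v_1$ is thus within $8L\gamma\le1/8$ of $F$, and the answer is valid.

It remains to count samples. Put $\bar t=\max\{t,h\}$. A block has $O(\Lambda^3\bar t)$ points. Moreover,
$$r=O(kh/\bar t+\Lambda^4D),\qquad m=O\big(\sqrt r\,\Lambda(\Lambda+\log D)\big),\qquad D=O(\Lambda+\log G).$$
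The $Lm$ blocks therefore contain
$$O\Big(\Lambda^5(\Lambda+\log D)\big(\sqrt{kh\bar t}+\Lambda^2\bar t\sqrt D\big)\Big)\tag{6}$$
points. ∎

*Proof of Theorem 1.2.* Suppose that $w\ge1/t$. Corollary 4.2 with $\tau=1/(400q)$ gives $h=O(\Lambda^2/w)$, $\bar t=O(\Lambda^2t)$ and $D=O(\Lambda^3)$. Substitute these into (6).

If $w<1/t$, use the rule that lists its own sample, with $h=G=400q$. Then (6) is $O(\Lambda^{12}t\sqrt k)$. ∎

*Proof of Corollary 1.4.* Let $\tau=1/(400q)$. For (1), list each $Z_\sigma$ with both labels. An event of probability at least $\tau$ projects to a set of features of probability at least $\tau$, so Lemma 4.1 applies.

For (2), suppose that the distance is at most $\tau/2$, and use Lemma 4.1 with parameter $\tau/2$. An event of probability at least $\tau$ has Gaussian measure at least $\tau/2$. It is therefore hit with probability at least $3/4-b\tau/2\ge1/2$. In both cases $h$ and $\log G$ are $O(\Lambda^2)$, and Theorem 1.3 gives the bound.

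For the last claim, take $w=1/t$ in Section 3. Every distribution used there is either Gaussian or within distance $10/t$ of the Gaussian with zero mean and zero covariance. ∎

## A Proof of Lemma 5.1

We describe a process that knows $\mathcal P$ and $B$ and assembles a tuple from the block. We show that it ends in $B$ with very high probability, and that $K_S$ can imitate it at small cost.

**The process.** For a prefix $z\in\mathcal X^i$, let $V(z)$ be the probability that completing $z$ with $q-i$ fresh points gives a tuple in $B$. The empty prefix has value $V_0\ge1/2$. For an incomplete prefix $z$, put $\Delta(x)=V(z,x)-V(z)$. Then $\mathcal P[\Delta]=0$ and $|\Delta|\le1$.

Start from the empty prefix. At each step, let $R=\{x:\lambda\Delta(x)>1\}$ and do one of the following.

- *Repair step,* if $\mathcal P(R)\ge\tau$. Open the next unused group. If its list has an entry in $R$, append the first such entry to $z$.
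- *Raw step,* if $\mathcal P(R)<\tau$. Read the next raw point $x$, and let $u$ be $\lambda\Delta(x)$ clipped to $[-1,1]$. Append $x$ with probability $(1+u)/2$, and discard it otherwise.

Stop when $z$ has length $q$, or after $J$ repair steps, or after $4q$ raw steps.

Let $H$ be the number of repair steps. Let $\ell$ be the log-likelihood ratio of the coin outcomes relative to fair coins. That is, a raw step adds $\ln(1+u)$ to $\ell$ if it appends and $\ln(1-u)$ if it discards.

**A supermartingale.** Consider
$$Y=\exp\Big(\tfrac19\big(\ell+H-8\lambda(V-V_0)\big)\Big).$$
A repair step uses a fresh group. It never decreases $V$, and with probability at least $1/2$ it increases $\lambda V$ by more than $1$. So it multiplies $Y$ in expectation by at most $e^{1/9}(1+e^{-8/9})/2<1$.

In a raw step, write $dV$ and $d\ell$ for the increments. A point with $\lambda\Delta(x)<-1$ is never appended, so $\lambda\,dV\ge u$ whenever $x$ is appended. For $|u|\le1$,
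$$1-(1+u)e^{-u}=u^2\int_0^1se^{-us}\,ds\ge(1-2/e)u^2\ge u^2/4.$$
Conditionally on the past and on $x$, it follows that
$$\mathbb E\,e^{-\lambda\,dV}\le\frac{(1+u)e^{-u}+1-u}2\le1-\frac u2-\frac{u^2}8,\qquad\mathbb E\,e^{d\ell}=1+u^2.$$
Apply the AM–GM inequality with weights $8/9$ and $1/9$. The quadratic terms cancel, so the step multiplies $Y$ in expectation by at most $1-4u/9$.

Now $u\ge\lambda\Delta(x)-\lambda\mathbf 1(x\in R)$, so $\mathbb E_x[u]\ge-\lambda\tau$. Each raw step therefore multiplies $Y$ in expectation by at most $1+\lambda\tau$. There are at most $4q$ raw steps, so at the end $\mathbb EY\le e^{4q\lambda\tau}\le e^{\lambda/100}$.

**The process succeeds.** Each of the following statements about the final state fails with probability at most $e^{-\lambda/5}$.

1. $\ell+H-8\lambda(V-V_0)<2\lambda$. This is Markov's inequality for $Y$, since $2/9-1/100>1/5$.
2. $\ell>-\lambda$. This holds because $e^{-\ell}$ is a supermartingale.
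3. The process does not make $4q$ raw steps of which fewer than $q$ append. Indeed, $\lambda\le q$, so each raw step appends with conditional probability at least $(1-\lambda\tau)/2\ge0.49$. The Azuma–Hoeffding inequality bounds the failure probability by $e^{-0.46q}$.

Call a run *successful* if all three hold. Since $V-V_0\le1/2$, a successful run has $\ell+H<6\lambda$, and hence $H<7\lambda\le J$. By (3), it must have stopped with a complete tuple. Moreover,
$$8\lambda V>8\lambda V_0+\ell+H-2\lambda>0.$$
The value of a complete tuple is its indicator of membership in $B$, so this tuple lies in $B$.

By Markov's inequality, except for a set of blocks of probability at most $6e^{-\lambda/5}$, the run is successful with probability at least $1/2$ over the coins.

**Comparison with $K_S$.** Fix a block $S$ for which the run is successful with probability at least $1/2$. A run is then determined by its string of coin outcomes, and these strings form a prefix-free set. A run with $\nu$ raw steps has probability $2^{-\nu}e^{\ell}$.

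The sampler $K_S$ reproduces a successful run if its first $\nu$ coins agree with the run and it chooses the same repaired positions and pool entries. This has probability at least
$$\frac{2^{-\nu}}{(q+1)(qJG)^{H}}.$$
These events are disjoint for distinct runs. Summing over successful runs, for which $\ell<6\lambda$ and $H<7\lambda$, gives
$$K_S(B)\ge\frac{e^{-6\lambda}}{2(q+1)(qJG)^{7\lambda}}\ge(3qJG)^{-8\lambda}\ge e^{-\lambda D}.\qquad∎$$
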